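# The Exact Worst-Case Nonmonotonicity of Least Squares Normal Steps in Trust Region Algorithms for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies a decomposed nonmonotone trust region algorithm whose normal step minimizes the Euclidean norm of the linearized constraints, while its penalty function uses another norm. Suppose there are $m\ge2$ constraints, and the Jacobian has condition number at most $K$ on a compact set containing all reachable points. For every norm, we find the exact worst-case factor by which the constraint violation must rise before a sequence of normal steps, with arbitrary radii, can approach feasibility. For the $l_1$ norm this factor exceeds one exactly when $K^2>(\sqrt m+1)/(\sqrt m-1)$, and it tends to $\sqrt m$ as $K\to\infty$. Below this threshold the algorithm is globally convergent, under standard boundedness assumptions and with a suitable penalty parameter. From the threshold on it can fail for every memory length. In contrast, if the iterates with second order correction converge to a solution under the usual local assumptions, they do so two-step Q-superlinearly for every norm and every $K$.

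**Key words:** trust region; nonmonotone technique; exact penalty function; normal step; constrained optimization

## 1 Introduction

We consider trust region methods for the problem

$$\min\ f(x)\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable and $2\le m\le n$. Let $A(x)$ be the $n\times m$ matrix of constraint gradients. Many methods move towards feasibility by a normal step that solves

$$\min\ \|c_k+A_k^Ts\|\qquad\text{subject to } \|s\|\le\Delta_k, \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. The trial point is judged by a penalty function

$$\varphi(x,\rho)=f(x)+\rho N(c(x)), \tag{1.3}$$

where $N$ is a norm on $R^m$.

VARDI [2] and BYRD, SCHNABEL and SHULTZ [3] use the $l_1$ norm in (1.3), but shorten the Newton step instead of solving (1.2). The Byrd–Omojokun method uses (1.2) with the Euclidean norm in (1.3) (see [4]). QIAN, FU and ZHU [1] combine (1.2) with the $l_1$ norm and the nonmonotone technique of GRIPPO et al [5]. Their inequality (3.5) treats the solution of (1.2) as if it minimized the $l_1$ norm of the residual. In fact it can increase that norm, and Example 3.5 below shows that their Theorem 3.8 is false as printed. Unlike the failures of Newton steps near singular Jacobians (see [6]), this failure occurs at regular points.

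A nonmonotone method tolerates some increase, so it is natural to ask how much increase the steps (1.2) really need. Let the condition number of $A$ be at most $K>1$, and put $\beta=2K/(K^2-1)$. For the $l_1$ norm and $\beta<\sqrt{m-1}$, we show that the worst-case factor is exactly

$$\sqrt{\frac{m}{1+\beta^2}}\ \exp\left\{-\beta\left(\arctan\sqrt{m-1}-\arctan\beta\right)\right\}. \tag{1.4}$$

For $\beta\ge\sqrt{m-1}$ it is one. With $m=100$, the factor exceeds one as soon as $K>1.106$. It is about $2.9$ for $K=2$ and $7.6$ for $K=10$.

The precise statement, for any norm, is Theorem 3.6. It concerns sequences of normal steps without correction, and the bound $K$ is imposed on a compact set containing all such sequences. Its lower bound holds for every choice of radii, and also for dogleg and truncated conjugate gradient steps. Thus no acceptance rule or radius rule can improve it. We know of no earlier result of this kind.

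Several of our tools are classical. The link between $l_1$ contraction and diagonal dominance comes from the theory of logarithmic norms [7]. The renorming in Lemma 3.1 follows ROTA and STRANG [8] and the theory of differential inclusions [9]. Spiral maps are known extremals for the rotation of quasiconformal maps [10]. These tools describe infinitesimal steps. The main new ingredient is a constraint function on which long steps, including full Newton steps, give no advantage.

Section 2 states the algorithm for a general norm. Section 3 gives the conditions for global convergence and the exact factor. Section 4 shows that the local rate does not depend on the choice of norm.

## 2 Algorithm

Write $g=\nabla f$, $a_i=\nabla c_i$ and $G=A^TA$. Where $A$ has full column rank, let $\lambda=G^{-1}A^Tg$ and $P=I-AG^{-1}A^T$, and let $\kappa(A)$ be the ratio of the extreme singular values of $A$. A subscript $k$ denotes evaluation at $x_k$. We write $\hat z=z/\|z\|$ for a nonzero vector $z$, and $\angle(\cdot,\cdot)$ for the Euclidean angle. The letter $C$ denotes positive constants that may change from line to line.

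The tangential step $d_k$ solves

$$(S_k)\qquad \min\ g_k^Td+\tfrac12d^TB_kd\qquad\text{subject to } A_k^Td=0,\ \|d\|\le\Delta_k,$$

and $s_k$ is the least norm solution of (1.2). Dropping the subscript, we have (see [11])

$$s=-A(G+\nu I)^{-1}c,\qquad \nu\ge0,\qquad \|s\|=\min\{\Delta,\|AG^{-1}c\|\}. \tag{2.1}$$

We call $s$ *full* if $\nu=0$. Put $r=c+A^Ts$ and $h=c-r$. Then

$$r=\nu(G+\nu I)^{-1}c,\qquad \nu h=Gr,\qquad g^Ts=-\lambda^Th. \tag{2.2}$$

Let $p_k=d_k+s_k$. The trial point is $x^+=x_k+p_k$ in the *plain* algorithm and $x^+=x_k+p_k+v_k$ in the *corrected* algorithm, where

$$v_k=-A_kG_k^{-1}[c(x_k+p_k)-r_k].$$

Define

$$\mathrm{Ared}_k=\varphi(x_k,\rho_k)-\varphi(x^+,\rho_k),\qquad \bar\varphi_k=\max_{0\le j\le M_k}\varphi(x_{k-j},\rho_{k-j}),$$

$$\mathrm{Pred}_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k-g_k^Ts_k+\rho_k\{N(c_k)-N(r_k)\}.$$

Given $\tau>0$, $\rho_{-1}>0$ and a continuous function $\tilde\rho(x)\ge0$, the penalty parameter is

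$$\rho_k=\begin{cases}\rho_{k-1},&\text{if }\rho_{k-1}\ge\tilde\rho(x_k)+\tau,\\ \max\{\rho_{k-1},\tilde\rho(x_k)\}+\tau,&\text{otherwise.}\end{cases} \tag{2.3}$$

**Algorithm**

Fix $0<\mu<\eta<1$, $0<\gamma_0\le\gamma_1<1<\gamma_2$ and an integer $M\ge0$.

Step 0: Choose $x_0$, a symmetric $B_0$ and $\Delta_0>0$. Put $k=M_0=0$.

Step 1: Stop if $\|P_kg_k\|+\|c_k\|=0$. Otherwise compute $\rho_k$.

Step 2: Compute $d_k$, $s_k$ and $x^+$.

Step 3: If $\mathrm{Pred}_k>0$ and $\bar\varphi_k-\varphi(x^+,\rho_k)\ge\mu\,\mathrm{Pred}_k$, go to Step 4. Otherwise replace $\Delta_k$ by a number in $[\gamma_0\Delta_k,\gamma_1\Delta_k]$ and go to Step 2.

Step 4: Put $x_{k+1}=x^+$. Take $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ if $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k)$ otherwise.

Step 5: Choose a symmetric $B_{k+1}$ and $0\le M_{k+1}\le\min\{M_k+1,M\}$. Increase $k$ by one and go to Step 1.

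This is the algorithm of [1] with general $N$ and $\tilde\rho$, a first order stopping test, and an explicit test of the inequality $\mathrm{Pred}_k>0$, on which the analysis in [1] relies. Example 3.5 and Section 4 hold with or without this last test.

## 3 Global convergence

We use the following assumptions.

**Assumption 1** The iterates lie in a compact set $X$.

**Assumption 2** $A(x)$ has full column rank on $X$.

**Assumption 3** There is $b>0$ with $\|P_kB_kP_k\|\le b$ for all $k$.

For $K>1$ define $\theta\in(0,\pi/2)$ by $\cos\theta=2K/(1+K^2)$, so that $\beta=\cot\theta$. The Kantorovich inequality [12] gives

$$\angle(u,Gu)\le\theta\qquad\text{if } u\ne0 \text{ and }\kappa(A)\le K. \tag{3.1}$$

Equality holds for $G=\mathrm{diag}(1,K^2)$ and $u=(K,1)^T$.

Every subgradient of $N$ at a Euclidean unit vector $u$ has the form $w=N(u)(u+e)$ with $e\perp u$. Let $\ell(N)$ be the largest value of $\|e\|$ over all such $u$ and $w$. It is attained by compactness. For $\alpha>0$ define

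$$H(N,\alpha)=\max_{\|u\|=\|u'\|=1}\frac{N(u')}{N(u)}e^{-\alpha\angle(u,u')},\qquad N_\alpha(c)=\|c\|\max_{\|u'\|=1}N(u')e^{-\alpha\angle(c,u')}, \tag{3.2}$$

with $N_\alpha(0)=0$. The function $H$ is continuous in $\alpha$.

**Lemma 3.1** (i) $H(N,\alpha)=1$ if and only if $\ell(N)\le\alpha$.

(ii) $N_\alpha$ is a norm, $\ell(N_\alpha)\le\alpha$, and $N\le N_\alpha\le H(N,\alpha)N$. If a norm $N'$ satisfies $\ell(N')\le\alpha$ and $N\le N'\le\Gamma N$, then $\Gamma\ge H(N,\alpha)$.

(iii) Let $N=\|\cdot\|_1$, $\psi(c)=\arccos\big(\|c\|_1/(\sqrt m\|c\|)\big)$ and $\psi_0=\arctan\alpha$. Then $\ell(N)=\sqrt{m-1}$ and

$$N_\alpha(c)=\begin{cases}\|c\|_1,&\psi(c)\le\psi_0,\\ \sqrt m\,\|c\|\cos\psi_0\ e^{-\alpha(\psi(c)-\psi_0)},&\psi(c)>\psi_0.\end{cases} \tag{3.3}$$

If $\beta<\sqrt{m-1}$, then $H(N,\beta)$ is the number (1.4).

**Proof** (i) Let $u(t)$ be a great circle with unit speed. For almost every $t$, the derivative of $N(u(t))$ equals $w^T\dot u$ with $w\in\partial N(u(t))$, and this is at most $\ell(N)N(u(t))$. Integration shows that $\ell(N)\le\alpha$ implies $H=1$.

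Conversely, let $H=1$ and $w=N(u)(u+e)\in\partial N(u)$ with $e\ne0$. For small $t>0$,

$$N(u)(\cos t+\|e\|\sin t)\le N(u\cos t+\hat e\sin t)\le e^{\alpha t}N(u).$$

Hence $\|e\|\le\alpha$.

(ii) $N_\alpha(c)$ is the supremum of $e^{-\alpha t}N(e^{tJ}c)$ over $t\ge0$ and skew-symmetric $J$ with $\|J\|\le1$. So it is a norm. The triangle inequality for angles gives $H(N_\alpha,\alpha)=1$, and the two bounds follow from (3.2). For the last claim, (i) gives

$$N(u')\le N'(u')\le e^{\alpha\angle(u,u')}N'(u)\le\Gamma e^{\alpha\angle(u,u')}N(u).$$

(iii) We have $\|e\|^2=\|w\|^2/\|u\|_1^2-1\le m-1$, with equality for $u=e_1$ and $w=(1,\dots,1)^T$.

The number $\psi(u)$ is the angle between $u$ and a nearest vector in $\{\pm1\}^m$. Thus $|\psi(u)-\psi(u')|\le\angle(u,u')$, with equality when $u'$ lies on the arc from $u$ towards that vector. For a unit vector $u$ it follows that

$$N_\alpha(u)=\max_{0\le t\le\psi(u)}\sqrt m\cos t\ e^{-\alpha(\psi(u)-t)}.$$

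The maximum is at $t=\min\{\psi_0,\psi(u)\}$, which proves (3.3). The ratio $N_\alpha/N$ is nondecreasing in $\psi$, and the largest value of $\psi$ is $\arctan\sqrt{m-1}$. Since $H=\max N_\alpha/N$, we obtain (1.4). □

Put $\delta_i=\|a_i\|^2-\sum_{j\ne i}|a_i^Ta_j|$.

**Lemma 3.2** Let $s$ be given by (2.1).

(i) If $\kappa(A)\le K$ and $\ell(N)<\beta$, then $N(c)-N(r)\ge\sigma\|h\|$, where

$$\sigma=(\cos\theta-\ell(N)\sin\theta)\min_{\|u\|=1}N(u)>0.$$

(ii) With $u=(G+\nu I)^{-1}c$ and $\rho>0$,

$$\rho\{\|c\|_1-\|r\|_1\}-g^Ts\ge\sum_{i=1}^m(\rho\delta_i-|a_i^Tg|)\,|u_i|.$$

**Proof** (i) If $r=0$, then $h=c$ and the claim is clear. Otherwise take $w=N(\hat r)(\hat r+e)\in\partial N(r)$. By (2.2) and (3.1), $\angle(r,h)\le\theta$. Hence $N(c)-N(r)\ge w^Th\ge\sigma\|h\|$.

(ii) The triangle inequality and the symmetry of $G$ give $\|c\|_1\ge\sum_i(\nu+\delta_i)|u_i|$. Also $r=\nu u$ and $s=-Au$. □

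**Theorem 3.3** Let Assumptions 1–3 hold, together with one of the following conditions:

(a) $\kappa(A)\le K$ on $X$, $\ell(N)<\beta$ and $\tilde\rho=\|\lambda\|/\sigma$;

(b) $N=\|\cdot\|_1$, all $\delta_i$ are positive on $X$, and $\tilde\rho=\max_i|a_i^Tg|/\delta_i$.

Then each iteration of the plain or corrected algorithm needs finitely many trials. Either the algorithm stops at a Kuhn–Tucker point, or

$$\liminf_{k\to\infty}\{\|P_kg_k\|+\|c_k\|\}=0.$$

**Proof** Since $\tilde\rho$ is bounded on $X$ and each change in (2.3) is at least $\tau$, the parameter $\rho_k$ changes finitely often. Lemma 3.2 and the Cauchy decrease for $(S_k)$ (see [11]) give

$$\mathrm{Pred}_k\ge\tfrac12\|P_kg_k\|\min\{\Delta_k,\|P_kg_k\|/b\}+\|s_k\|/C.$$

For $\Delta_k\le1$, Taylor's theorem gives $\|v_k\|\le C\Delta_k^2$ and $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le C\Delta_k^2$.

Suppose $\|P_kg_k\|+\|c_k\|\ge\varepsilon>0$. By (2.1), $\mathrm{Pred}_k\ge\min\{\Delta_k,1\}/C_\varepsilon$. So there is $\Delta_\varepsilon>0$ such that every trial with $\Delta_k\le\Delta_\varepsilon$ has $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k>0$. Such a trial is accepted and the radius is not reduced. This proves the first claim.

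If the second claim fails, one $\varepsilon$ works for all $k$. All radii are then at least $\min\{\Delta_0,\gamma_0\Delta_\varepsilon\}$, so $\mathrm{Pred}_k\ge\varepsilon'$ for some $\varepsilon'>0$. For large $k$, Step 3 gives $\bar\varphi_{k+1}\le\bar\varphi_k$ and $\bar\varphi_{k+M+1}\le\bar\varphi_k-\mu\varepsilon'$. This contradicts the compactness of $X$. □

Neither of the strict inequalities in (a) and (b) can be relaxed.

**Theorem 3.4** In each of the following cases there is a linear $f$ with this property: for $B_0=I$, every $M$, every $\rho_0$ and all sufficiently small $\Delta_0$, all trials at the infeasible point $x_0$ are rejected.

(a) $\ell(N)\ge\beta$, $x_0=0$, and $c$ is a suitable affine map with $\kappa(A)=K$.

(b) $N=\|\cdot\|_1$, and $c$ is any map with $A(x_0)$ of full rank and some $\delta_i(x_0)\le0$, shifted by a constant so that $c(x_0)=e_i$.

**Proof** We first find $w\in\partial N(c_0)$ with $w^TG_0c_0\le0$.

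In case (a), let $u$ and $w=N(u)(u+e)$ attain $\ell(N)$. By the equality case of (3.1), there is a square matrix $A$ with $\kappa(A)=K$ such that $Gu$ is a positive multiple of $u\cos\theta-\hat e\sin\theta$. Take $c(x)=u+A^Tx$.

In case (b), take $w=e_i-\sum_{j\ne i}\mathrm{sign}(a_i^Ta_j)e_j$. Then $w^TG_0c_0=\delta_i$.

Now let $f(x)=-(A_0c_0)^Tx$, so that $d_0=0$. As the radius tends to zero, $\nu\to\infty$ and $s_0=-A_0c_0/\nu+O(\nu^{-2})$. Since $N(c_0)-N(r_0)\le w^Th_0$, we obtain

$$\mathrm{Pred}_0\le-\|A_0c_0\|^2/\nu+O(\nu^{-2})<0.\qquad □$$

Failure also occurs when every predicted reduction is positive.

**Example 3.5** Let $x=(y,z)\in R^2$, $f=0$, $N=\|\cdot\|_1$, $M=0$ and

$$c(x)=\big(3-y-z+4y^2+5yz,\ \ 1+y+3z+4y^2-5yz\big)^T.$$

The two components add up to $\Psi=4+2z+8y^2$. On the curve $\Psi=0$ the first component is a cubic in $y$, so the problem is feasible. Near the origin $A$ is nonsingular and $\|c\|_1=\Psi$.

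Put $D=\nabla\Psi^TAc$. At the origin,

$$Ac=(-2,0)^T,\qquad AGc=(-4,-8)^T,\qquad D=0,\qquad \partial D/\partial y=-4.$$

With $t=1/\nu$ we have $s=-tAc+t^2AGc+O(t^3)$. As $(x,\Delta)\to0$, the plain algorithm therefore has

$$\mathrm{Pred}/\rho=tD(x)+(16+o(1))t^2,\qquad \mathrm{Ared}/\rho=tD(x)-(16+o(1))t^2,$$

$$D(x+s)=D(x)-(8+o(1))t,\qquad \Delta=\|s\|=(2+o(1))t.$$

Let $x$ and $\Delta$ be small, with $D(x)>0$. Every trial has $\mathrm{Pred}>0$, and sufficiently short trials are accepted. An accepted trial has $\mathrm{Ared}>0$, so $t<D(x)/15$. Hence

$$0<D(x+s)\le D(x)-2\|s\|.$$

Start sufficiently near the origin, with $D(x_0)>0$ and $\Delta_0$ small. By induction, the total length of the steps is at most $D(x_0)/2$, and all later radii are at most $\gamma_2D(x_0)/2$. So the estimates remain valid. From this open set of starting points the algorithm generates infinite sequences that converge to infeasible points, although all assumptions of [1, Theorem 3.8] hold.

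We now turn to the main question. Call $s$ a *least squares step* at $x$ if it lies in the range of $A$ and

$$\|c+A^Ts\|\le\|c-tA^TAc\|\qquad\text{whenever } t\ge0 \text{ and } t\|Ac\|\le\|s\|. \tag{3.4}$$

This says that $s$ does at least as well as the Cauchy step with radius $\|s\|$. It holds, for every radius, for (2.1) and for the Cauchy, dogleg and truncated conjugate gradient approximations to (1.2).

A *least squares sequence* is a sequence $x_{k+1}=x_k+s_k$ of such steps. Call $(c,x_0)$ *$K$-regular* if all least squares sequences from $x_0$ stay in one compact set on which $A$ has full rank and $\kappa(A)\le K$.

When $f=0$ and $B_k=I$, the plain algorithm generates a least squares sequence. Since $\rho_k$ is nondecreasing, Step 3 then implies

$$N(c_k)\le N(c_0)\quad\text{for all } k \tag{3.5}$$

in whichever norm the algorithm uses.

**Theorem 3.6** Let $N$ be a norm on $R^m$, $m\ge2$, and let $K>1$.

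(i) Let $\Gamma>H(N,\beta)$. There is $\alpha<\beta$ such that, for every $K$-regular pair, the plain algorithm with norm $N_\alpha$, $f=0$, $B_k=I$ and $\tilde\rho=0$ satisfies

$$\inf_k\|c_k\|=0\qquad\text{and}\qquad N(c_k)\le\Gamma N(c_0)\ \text{ for all } k.$$

(ii) Let $1\le\Gamma<H(N,\beta)$. There is a $K$-regular pair $(c,x_0)$, with $c\in C^\infty(R^{2m-1},R^m)$, such that every least squares sequence from $x_0$ with $\inf_k\|c_k\|=0$ satisfies

$$N(c_k)>\Gamma N(c_0)\quad\text{for some } k.$$

Moreover, $A$ has full rank everywhere, and there is a continuous path from $x_0$ along which $c=(1-t)c_0$, $0\le t\le1$.

**Proof** For (i), choose $\alpha<\beta$ with $H(N,\alpha)\le\Gamma$. By Lemma 3.1, Theorem 3.3(a) applies to $N_\alpha$. By (3.5),

$$N(c_k)\le N_\alpha(c_k)\le N_\alpha(c_0)\le\Gamma N(c_0).$$

For (ii) we construct $c(x)=S(z(x))$. The map $S$ bends a ray into the worst spiral, and the map $z$ forces every sequence to advance along that ray in small increments.

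*(1) The map $S$.* Choose $K'\in(1,K)$, with corresponding angle $\theta'$, such that $H'=H(N,\cot\theta')>\Gamma$. Let $u,u'$ attain this maximum in (3.2). Since $H'>1$, we have $u'\ne\pm u$. Choose orthonormal coordinates in which $u=e_1$ and $u'=e_1\cos\alpha_0+e_2\sin\alpha_0$, with $0<\alpha_0<\pi$. Put

$$J=e_2e_1^T-e_1e_2^T,\qquad t_1=\alpha_0/\sin\theta',\qquad R_1=e^{-t_1},\qquad R=e^{-t_1-1}/16.$$

Take a smooth function $\vartheta$ with values in $[0,\theta']$, equal to $\theta'$ on $(-\infty,t_1]$ and to $0$ on $[t_1+1,\infty)$. Define $S(0)=0$ and

$$S(z)=\exp\left(\int_0^{-\log\|z\|}\big(-\cos\vartheta(t)\,I+\sin\vartheta(t)\,J\big)\,dt\right)\hat z.$$

On the ball $\|z\|\le16R$, the map $S$ is a constant multiple of a rotation. For $z\ne0$, the derivative $S'(z)$ is a multiple of a rotation times

$$I-\hat z\hat z^T+(\cos\vartheta\,\hat z-\sin\vartheta\,J\hat z)\hat z^T.$$

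In a suitable orthonormal basis, this matrix is the direct sum of an identity and the block

$$\begin{pmatrix}\cos\vartheta&0\\-\|J\hat z\|\sin\vartheta&1\end{pmatrix}.$$

The two singular values of the block enclose $1$. Their ratio $\kappa$ satisfies $\kappa+1/\kappa\le2/\cos\vartheta\le K'+1/K'$. Hence $\kappa(S')\le K'$ everywhere.

The map $S$ rotates and rescales each sphere about the origin, and $\|S(z)\|$ increases from $0$ to $\infty$ with $\|z\|$. So $S$ is a smooth diffeomorphism, and $S'(z)^TS(z)$ is a positive multiple of $z$. Finally,

$$S(e_1)=u,\qquad N(S(R_1e_1))=e^{-\alpha_0\cot\theta'}N(u')=H'N(u). \tag{3.6}$$

*(2) The map $z$.* Let $\varepsilon>0$ be small. In the rest of the proof the constants $C$ depend on $S$, but not on $\varepsilon$ or on the sequence. Put $L=\log(1/\varepsilon)$ and $Y=e^{(1-2R)/\varepsilon}$.

Take a smooth positive function $\omega$ on the real line with $0\le\omega'\le1$, such that $\omega(y)=y$ on $[1,Y]$ and $\omega$ is constant on $[2Y,\infty)$. Then $y/2\le\omega(y)\le y$ on $[1,2Y]$. Define

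$$\Theta(y)=\frac{\pi\log\omega(y)}{2L},\qquad E(y)=\big(\cos\Theta(y)\,I_{m-1},\ \ \sin\Theta(y)\,I_{m-1}\big).$$

The frame $E$ turns through a right angle when $\omega$ is multiplied by $1/\varepsilon$. As we shall see, this hides the sideways displacement of a long step.

For $x=(y,\zeta)$, with $y$ real and $\zeta\in R^{2m-2}$, define $z(x)=(z_1,z_\perp)$ by

$$z_1=1-\varepsilon\int_1^y\frac{dt}{\omega(t)},\qquad z_\perp=\frac{\varepsilon}{\omega(y)}E(y)\zeta.$$

Let $c=S\circ z$ and $x_0=(1,0)$, so that $c_0=u$. Differentiation gives $A^T=(\varepsilon/\omega)FU$, where $F=S'(z)T$ and

$$T=\begin{pmatrix}1&0\\-q&I\end{pmatrix},\qquad U=\begin{pmatrix}-1&0\\0&E\end{pmatrix},\qquad q=\frac{\omega'}{\omega}\left(-E\zeta+\frac{\pi}{2L}\frac{dE}{d\Theta}\zeta\right). \tag{3.7}$$

Since $UU^T=I$, the matrix $A$ has full rank everywhere and $\kappa(A)=\kappa(F)$.

The function $z_1(y)$ is a decreasing bijection of the real line. Taking $\zeta=(\omega/\varepsilon)E^Tz_\perp$ therefore gives a continuous right inverse of $z$ that maps $e_1$ to $x_0$. Applying it to $S^{-1}((1-t)c_0)$ gives the path in the statement.

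Fix $q_0\in(0,1/2]$ with $K'(1+q_0)/(1-q_0)\le K$, and put

$$\Omega=\{x:\ 1\le y\le2Y,\ \|q\|\le q_0,\ \|z_\perp\|\le\varepsilon\},\qquad \Omega'=\{x:\ y\ge2Y,\ \|z\|\le16R\}.$$

Both sets are closed, $x_0\in\Omega$, and $\kappa(A)\le K$ on their union. On $\Omega$ we have $R\le2R-\varepsilon\le z_1\le1$.

*(3) One step from $\Omega$.* We may ignore zero steps. Write a least squares step as $s=-(\omega/\varepsilon)U^T\xi$, with $\xi=(\xi_1,\xi_\perp)\ne0$. The new point is

$$y^+=y+\omega\xi_1/\varepsilon,\qquad \zeta^+=\zeta-\omega E^T\xi_\perp/\varepsilon. \tag{3.8}$$

The vector $w=F^Tc$ is a positive multiple of $T^Tz=(z_1-q^Tz_\perp,\ z_\perp)$, so $\|\hat w-e_1\|\le C\varepsilon$. On $\Omega$, the number $\|w\|$ and the singular values of $F$ lie in $[1/C,C]$. Condition (3.4) becomes

$$2w^T\xi-\|F\xi\|^2\ge2t\|w\|-t^2\|F\hat w\|^2\qquad\text{for } 0\le t\le\|\xi\|.$$

The choice $t=0$ gives $\hat w^T\hat\xi\ge\|\xi\|/C$. The choice $t=\|\xi\|$ gives

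$$\|w\|\,\|\hat\xi-\hat w\|^2\le\|\xi\|\big(\|F\hat w\|^2-\|F\hat\xi\|^2\big),\qquad\text{hence}\qquad\|\hat\xi-\hat w\|\le C\|\xi\|. \tag{3.9}$$

Thus $\|\xi\|\le C$, and $\hat w^T\hat\xi\ge\max\{\|\xi\|/C,\ 1-C\|\xi\|^2\}$ is bounded away from zero. For small $\varepsilon$ we conclude that

$$0<\xi_1\le C,\qquad \|\xi_\perp\|\le C(\xi_1+\varepsilon)\xi_1,\qquad y<y^+\le C\omega(y)/\varepsilon. \tag{3.10}$$

*(4) A sequence stays in $\Omega$ as long as $y\le2Y$.* Suppose $x_0,\dots,x_{k-1}\in\Omega$ and $y=y_k\le2Y$. For $j<k$ put $l_j=y_{j+1}-y_j$, and let $b_j=\varepsilon l_j/\omega(y_j)\le C$ be the value of $\xi_1$ at step $j$. By (3.8) and (3.10),

$$\zeta_k=\sum_{j<k}E(y_j)^T\chi_j,\qquad \|\chi_j\|\le C(b_j+\varepsilon)l_j.$$

In particular, $\|\zeta_k\|\le Cy$.

Put $\varrho_j=\varepsilon\omega(y)/\omega(y_j)$. Then $\Theta(y)-\Theta(y_j)=\frac\pi2+\frac{\pi}{2L}\log\varrho_j$, and so

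$$\|E(y)E(y_j)^T\|=|\cos(\Theta(y)-\Theta(y_j))|\le\min\left\{1,\frac{\pi}{2L}|\log\varrho_j|\right\}.$$

From $\omega(y)\ge y/2\ge l_j/2$ we get $\varrho_j\ge b_j/2$. From the last inequality in (3.10) we get $\varrho_j\le Cy/y_{j+1}$. Use the first bound if $\varrho_j\le1$ and the second if $\varrho_j>1$. In both cases,

$$b_j|\log\varrho_j|\le C\big(1+\log(y/y_{j+1})\big).$$

Since $\sum_jl_j\log(y/y_{j+1})\le\int_0^y\log(y/t)\,dt=y$, it follows that

$$\|E(y)\zeta_k\|\le C\varepsilon y+Cy/L\le Cy/L.$$

By (3.7) and the definition of $z_\perp$, at $x_k$ we have $\|q\|\le C/L$ and $\|z_\perp\|\le C\varepsilon/L$. Hence $x_k\in\Omega$ when $\varepsilon$ is small.

*(5) Leaving $\Omega$.* If $x_k\in\Omega$ and $z_1(y_k)\ge3R$, then $y_k\le Ye^{-R/\varepsilon}$. By (3.10), $y_{k+1}\le Y$ for small $\varepsilon$, and

$$0<z_1(y_k)-z_1(y_{k+1})=\varepsilon\log(y_{k+1}/y_k)\le\varepsilon\log(C/\varepsilon). \tag{3.11}$$

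So the first step that leaves $\Omega$ starts at a point $x_k$ with $z_1<3R$. There $S$ is a multiple of a rotation, and (3.4) with $t=0$ gives $\|z-T\xi\|\le\|z\|$. Hence $\|\xi\|\le4\|z\|\le12R+4\varepsilon$. Since $\omega$ is nondecreasing, (3.8) gives

$$\|z(x_{k+1})\|\le z_1(y_k)+\|\xi\|+\varepsilon\|\zeta_k\|/\omega(y_k)\le15R+C\varepsilon\le16R.$$

Thus $x_{k+1}\in\Omega'$.

On $\Omega'$ the map $c$ is affine, $T=I$, and $F$ is a multiple of a rotation. Condition (3.4) then forces $\xi=tz$ with $0\le t\le1$. The step with $t=1$ ends at a zero of $c$ in $\Omega'$, because $z_1(2Y)>0$. Since $\Omega'$ is convex, all later iterates lie on the segment from $x_{k+1}$ to this zero.

That segment and the step leaving $\Omega$ have length at most $CY/\varepsilon$. Together with $\|\zeta_k\|\le Cy_k$, this shows that all least squares sequences lie in one bounded subset of $\Omega\cup\Omega'$. Hence $(c,x_0)$ is $K$-regular.

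*(6) The rise.* On $\Omega$, $\|c\|$ is bounded away from zero. A sequence with $\inf\|c_k\|=0$ must therefore leave $\Omega$. Before it does so, $z_1$ falls from $1$ to below $3R$, and $3R<R_1<1$. By (3.11), some iterate satisfies

$$\|z(x_k)-R_1e_1\|\le\varepsilon+\varepsilon\log(C/\varepsilon).$$

By (3.6) and $H'>\Gamma$, this iterate has $N(c_k)>\Gamma N(c_0)$ when $\varepsilon$ is small. □

**Remark 3.7** Let $\ell(N)>\beta$ and take $\Gamma=1$ in (ii). By (3.5), the plain algorithm with $f=0$ and $B_k=I$ fails on this one problem for every memory length, penalty rule and initial radius.

For general $f$, replacing $N$ by $N_\alpha$ with $\alpha<\beta$ makes Theorem 3.3(a) applicable. For the $l_1$ norm, (3.3) evaluates $N_\alpha$ in $O(m)$ operations. By Lemma 3.1(ii) and Theorem 3.4(a), $H(N,\beta)$ is also the infimum of the distortions with which a change of norm can guarantee convergence.

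**Remark 3.8** If step lengths are bounded by a given $\bar\Delta$, the rise in (ii) already occurs for $c(x)=S(\varepsilon x)$ and $x_0=e_1/\varepsilon$. Here $\kappa(A)\le K$ on the whole space. Indeed, let $z=\varepsilon x$ and $z^+=z-\xi$. While $R\le\|z\|\le1$, estimate (3.9) holds with $\hat w=\hat z$ and $\|\xi\|\le\varepsilon\bar\Delta$. Each step then lowers $\|z\|$ by at least $\|\xi\|/2$ and turns $\hat z$ by $O(\varepsilon\|\xi\|)$. So any sequence that approaches feasibility passes within $O(\varepsilon)$ of $z=R_1e_1$.

## 4 Local convergence

We now consider the corrected algorithm with an arbitrary norm and no restriction on $\kappa(A)$. Let $N^*$ be the dual norm of $N$.

**Assumption 4** The algorithm generates an infinite sequence converging to a Kuhn–Tucker point $x_*$ with multiplier $\lambda_*$. The matrix $A_*$ has full rank, and $\rho_k=\bar\rho>N^*(\lambda_*)$ for large $k$.

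**Assumption 5** The matrix $W_*=\nabla^2(f-\lambda_*^Tc)(x_*)$ is positive definite on the null space of $A_*^T$.

**Assumption 6** As $k\to\infty$, $\|P_k(B_k-W_*)d\|=o(\|d\|)$ uniformly over the tangential steps $d$ tried at iteration $k$.

The condition on $\rho_k$ follows from (2.3) whenever $\tilde\rho\ge N^*(\lambda)$, as in [1]. Under these assumptions a normal step that is not full may still increase the penalty function. We show that this does not affect the rate.

**Lemma 4.1** Under Assumptions 4–6 there is $\varepsilon_0>0$ with the following property for large $k$. If a trial satisfies

$$\|h-tc_k\|\le\varepsilon_0\|h\|\quad\text{for some } t\in[0,1], \tag{4.1}$$

then it is accepted and the radius is not reduced. In particular this holds for every trial with a full normal step.

**Proof** Assumptions 5 and 6 give $d^TB_kd\ge\|d\|^2/C$. Since $d$ minimizes the model on the segment $[0,d]$, we have $g_k^Td+d^TB_kd\le0$. Therefore

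$$\|d\|\le C\|P_kg_k\|,\qquad -g_k^Td-\tfrac12d^TB_kd\ge\|d\|^2/C. \tag{4.2}$$

Also $\|s\|\le C\|c_k\|$, so all trial steps tend to zero. Taylor's theorem gives

$$v=O(\|p\|^2),\qquad c(x^+)=r+O(\|p\|\,\|v\|). \tag{4.3}$$

The gradient of $f-\lambda_k^Tc$ at $x_k$ is $P_kg_k$, which is orthogonal to $s$ and $v$. The change of this function from $x_k$ to $x^+$ is thus

$$g_k^Td+\tfrac12d^TB_kd+o(\|d\|^2+\|s\|).$$

With (2.2) and (4.3), this yields

$$\mathrm{Ared}_k-\mathrm{Pred}_k=o(\|d\|^2+\|s\|). \tag{4.4}$$

For $t\in[0,1]$, the triangle inequality gives $N(c_k)-N(r)\ge N(h)-2N(h-tc_k)$. Moreover, $|g_k^Ts|\le N^*(\lambda_k)N(h)$. If $\varepsilon_0$ is small, then (4.1), (4.2) and $\bar\rho>N^*(\lambda_*)$ give

$$\mathrm{Pred}_k\ge(\|d\|^2+\|s\|)/C.$$

The right side is positive because the algorithm has not stopped. Now (4.4) implies $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$. □

**Theorem 4.2** Under Assumptions 4–6, for all large $k$ the first trial is accepted and both trust region constraints are inactive.

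**Proof** We first show that infinitely many accepted normal steps are full. Suppose not. By Lemma 4.1, no trial normal step is full for large $k$. The accepted radii satisfy $\Delta_k=\|s_k\|\to0$, and $\|d_k\|\le\|s_k\|$. With $t_k=1/\nu_k$, (2.2) and (4.3) give

$$c_{k+1}=r_k+O(\|h_k\|^3),\qquad r_k=(I+t_kG_k)^{-1}c_k,\qquad h_k=t_kG_kr_k.$$

The first trial at iteration $k+1$ has radius at least $\gamma_1\Delta_k$ and is not full. Hence $\|h_k\|\le C\|c_{k+1}\|$, which gives $\|h_k\|\le C\|r_k\|$ and $t_k\le C$. Consequently,

$$e^{-Ct_k}\|c_k\|\le\|c_{k+1}\|\le(1-t_k/C)\|c_k\|.$$

Since $0\ne c_k\to0$, we obtain

$$\sum_kt_k=\infty,\qquad \sum_{j\ge k}t_j\|c_j\|\le C\|c_k\|. \tag{4.5}$$

As $\|x_{j+1}-x_j\|\le Ct_j\|c_j\|$, it follows that $\|G_k-G_*\|\le C\|c_k\|$. Thus

$$c_{k+1}=(I+t_kG_*)^{-1}c_k+O(t_k\|c_k\|^2). \tag{4.6}$$

We show that $c_k$ aligns with an eigenspace of $G_*$, as happens for gradient flows (compare [13]). For a unit vector $u$ put $Q(u)=u^TG_*u$ and $V(u)=\|G_*u-Q(u)u\|^2$. Use an orthonormal eigenbasis of $G_*$, with eigenvalues $\Lambda_i$, and put $w_i=(1+t\Lambda_i)^{-2}$. If $u'$ is the normalization of $(I+tG_*)^{-1}u$ and $0<t\le C$, then

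$$Q(u')-Q(u)=\frac{\sum_{i,j}u_i^2u_j^2(\Lambda_i-\Lambda_j)(w_i-w_j)}{2\sum_iu_i^2w_i}\le-\frac{t}{C}V(u).$$

Write $Q_k=Q(\hat c_k)$ and $V_k=V(\hat c_k)$. By (4.6),

$$Q_{k+1}\le Q_k-t_kV_k/C+Ct_k\|c_k\|.$$

By (4.5), $\sum t_kV_k<\infty$ and $\liminf V_k=0$. Also $|V_{k+1}-V_k|\le Ct_k$, so $V_k^2\le V_{k+1}^2+Ct_kV_k$. Summation gives $V_k^2\le C\sum_{j\ge k}t_jV_j\to0$.

Hence $(G_k-Q_kI)c_k=o(\|c_k\|)$. For every trial at iteration $k$, uniformly in $\nu$,

$$h-\frac{Q_k}{Q_k+\nu}c_k=\frac{\nu}{Q_k+\nu}(G_k+\nu I)^{-1}(G_k-Q_kI)c_k=o(\|h\|).$$

By Lemma 4.1 the radius is eventually never reduced. This contradicts $\Delta_k\to0$.

Now take a large $k$ at which the accepted normal step is full. The radius is not reduced, and (4.3) gives $\|c_{k+1}\|=O(\|p_k\|^3)=o(\Delta_k)$. So the first trial at iteration $k+1$ is also full and is accepted. By induction this continues, and the radii are nondecreasing. Since $d_k\to0$ and $s_k\to0$, both constraints become inactive. □

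The rates now follow by the argument of BYRD [14], which we include for completeness.

**Theorem 4.3** Under Assumptions 4–6,

$$\|x_{k+1}+p_{k+1}-x_*\|=o(\|x_k+p_k-x_*\|),\qquad \|x_{k+2}-x_*\|=o(\|x_k-x_*\|).$$

**Proof** Put $e_k=x_k-x_*$ and $\bar e_k=e_k+p_k$. By Theorem 4.2, for large $k$ we have $A_k^Tp_k=-c_k$ and $P_k(B_kd_k+g_k)=0$. Also $P_kg_k=P_kW_*e_k+o(\|e_k\|)$. With (4.2) and Assumption 6, this gives

$$A_k^T\bar e_k=O(\|e_k\|^2),\qquad P_kW_*\bar e_k=o(\|e_k\|)+O(\|c_k\|).$$

By Assumption 5,

$$\|\bar e_k\|\le o(\|e_k\|)+C\|c_k\|. \tag{4.7}$$

Since $r_k=0$, we have $\|v_k\|\le C\|\bar e_k\|$. Hence $\|e_{k+1}\|\le C\|\bar e_k\|$, and (4.3) gives $\|c_{k+1}\|=o(\|\bar e_k\|)$. Applying (4.7) at $k+1$ proves the first claim. The second follows from $\|e_{k+2}\|\le C\|\bar e_{k+1}\|$ and $\|\bar e_k\|\le C\|e_k\|$. □

Using different norms in (1.2) and (1.3) can therefore prevent convergence, but under Assumptions 4–6 it does not change the rate. We have not determined whether the factor in Theorem 3.6 remains exact when the radii are unrestricted and, at the same time, $\kappa(A)\le K$ is required on the whole space.

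## References

[1] QIAN C, FU J, ZHU D. Projected quasi-Newton algorithm with nonmonotone trust region for equality constrained optimization problems[J]. J Shanghai Teachers Univ (Nat Sci), 2002, 31(1): 24-30.

[2] VARDI A. A trust region algorithm for equality constrained minimization: convergence properties and implementation[J]. SIAM J Numer Anal, 1985, 22: 575-591.

[3] BYRD R H, SCHNABEL R B, SHULTZ G A. A trust region algorithm for nonlinearly constrained optimization[J]. SIAM J Numer Anal, 1987, 24: 1152-1170.

[4] LALEE M, NOCEDAL J, PLANTENGA T. On the implementation of an algorithm for large-scale equality constrained optimization[J]. SIAM J Optim, 1998, 8: 682-706.

[5] GRIPPO L, LAMPARIELLO F, LUCIDI S. A nonmonotone line search technique for Newton's method[J]. SIAM J Numer Anal, 1986, 23: 707-716.

[6] BYRD R H, MARAZZI M, NOCEDAL J. On the convergence of Newton iterations to non-stationary points[J]. Math Prog, 2004, 99: 127-148.

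[7] SÖDERLIND G. The logarithmic norm. History and modern theory[J]. BIT, 2006, 46: 631-652.

[8] ROTA G C, STRANG G. A note on the joint spectral radius[J]. Indag Math, 1960, 22: 379-381.

[9] MOLCHANOV A P, PYATNITSKIY Ye S. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory[J]. Systems Control Lett, 1989, 13: 59-64.

[10] GUTLYANSKII V, MARTIO O. Rotation estimates and spirals[J]. Conform Geom Dyn, 2001, 5: 6-20.

[11] CONN A R, GOULD N I M, TOINT Ph L. Trust-Region Methods[M]. Philadelphia: SIAM, 2000.

[12] HORN R A, JOHNSON C R. Matrix Analysis[M]. Cambridge: Cambridge University Press, 1985.

[13] BÉGOUT P, BOLTE J, MARIOTTI T, SILVA F J. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent[R]. Toulouse School of Economics Working Paper 1735, 2026.

[14] BYRD R H. On the convergence of constrained optimization methods with accurate Hessian information on a subspace[J]. SIAM J Numer Anal, 1990, 27: 141-153.
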